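# A short proof of the central limit theorem for linear spectral statistics with unrestricted dimension and spectral norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yin (2024) established a central limit theorem for linear spectral statistics of a renormalized sample covariance matrix. It assumes no relation between the dimension and the sample size, and no bound on the population spectral norm. We give a short proof. Replacing the observations one at a time by a deterministic matrix factorizes the characteristic polynomial. A second order expansion of the factors produces the Gaussian martingale and the bias together, and a scalar Riccati equation evaluates both. All ratios of dimension to sample size are treated at once.

**Keywords:** sample covariance matrix; central limit theorem; linear spectral statistics; ultra-high dimension; M–P law.

## 1. Introduction and motivation

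Many tests on a high dimensional covariance matrix use a linear spectral statistic (LSS), the sum of a function over the sample eigenvalues. When the dimension $p$ and the sample size $n$ are comparable, the Marčenko–Pastur (M–P) law [10, 15] gives the first order behavior of an LSS. Bai and Silverstein [1] proved the central limit theorem (CLT) for a general population. Pan and Zhou [12] and Najim and Yao [11] relaxed their fourth moment condition. For a white population, Lytova and Pastur [9] and Shcherbina [14] gave proofs by characteristic functions.

Regimes with $p/n\to\infty$ were studied by Chen and Pan [4], Qiu, Li and Yao [13], and Ding and Wang [6]. Yin [17, Theorem 3] then found a normalization under which a single "harmonic" CLT covers every way in which $p$ and $n$ can diverge. That theorem is the subject of this paper.

The proof in [17] follows the scheme of [1], as do [11] and the recent extensions [8, 18]. It centers the trace of the resolvent at its expectation, which leaves three separate problems.

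- The martingale differences contain conditional expectations of resolvents. Their covariance is found by removing two columns and introducing an independent copy of the data.
- The bias requires a second expansion and the analysis of a perturbed fixed point equation.
- The resolvent process must be shown to be tight on a modified contour.

We use a different decomposition. At time $k$ we keep the first $k$ observations and replace each remaining rank one term by the same deterministic multiple of the population covariance matrix. The resolvent at time $0$ gives exactly the M–P centering, and the resolvent at time $n$ is that of the sample. At time $k$ it depends on the first $k$ observations only, so no conditional expectation of a resolvent has to be computed. The bias is the quadratic term of $\log(1+w)$. The errors are small in $L^1$ uniformly on the contour, so tightness is not needed.

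The closest precedent for this interpolation is due to Cheng and Montanari [5]. They used it, with a real spectral parameter and a recursively chosen random coefficient, to obtain deterministic equivalents in ridge regression. Related continuous time arguments are the random characteristics of von Soosten and Warzel [16] and the stochastic calculus approach to fluctuations of Cabanal-Duvillard [3]. The use of Cauchy's formula with the martingale CLT comes from [1]. Our contribution is to show that the interpolation, with a fixed deterministic coefficient, yields the whole second order theorem.

Section 2 states the theorem and Section 3 proves it. Section 4 collects the auxiliary lemmas, and Section 5 concludes.

## 2. Main result

Let $p=p(n)\to\infty$, and put
$$\nu=(\sqrt p+\sqrt n)^2,\qquad c_{n1}=\frac p\nu,\qquad c_{n2}=\frac n\nu,\qquad \kappa=\sqrt{c_{n1}c_{n2}}=\frac{\sqrt{pn}}{\nu}.$$
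Thus $\sqrt{c_{n1}}+\sqrt{c_{n2}}=1$ and $\kappa\le1$. Let $Y_n=(y_{jk})=(y_1,\dots,y_n)$ be a $p\times n$ random matrix, let $\Gamma=\Gamma_n\neq0$ be a nonrandom $p\times p$ matrix, and set
$$\Sigma=\Gamma\Gamma^*,\qquad S_n=\frac{\Gamma Y_nY_n^*\Gamma^*}{\nu\|\Sigma\|}.$$
Rescaling $\Gamma$ does not change $S_n$, so we take $\|\Sigma\|=1$ without loss of generality. We assume the following.

**(A)** For each $n$ the $y_{jk}$ are independent, with
$$\mathrm Ey_{jk}=0,\qquad \mathrm E|y_{jk}|^2=1,\qquad \mathrm Ey_{jk}^2=\alpha,\qquad \mathrm E|y_{jk}|^4=2+\alpha+\Delta.$$
In the real case $Y_n$ and $\Gamma$ are real and $\alpha=1$. In the complex case $\alpha=0$. For every $\delta>0$,
$$\frac1{pn}\sum_{j,k}\mathrm E|y_{jk}|^4I\big(|y_{jk}|\ge\delta(pn)^{1/4}\big)\to0.$$

**(B)** The empirical spectral distribution $H_n$ of $\Sigma$ converges weakly to $H$. Also $c_{n1}\to c_1\in[0,1]$ and $c_{n2}\to c_2\in[0,1]$.

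The centering law $F_n^0=F^{c_{n1},c_{n2},H_n}$ has the Stieltjes transform $m_n^0$ determined, for $z\in\mathbb C^+$, by
$$m_n^0=-\frac1z\int\frac{dH_n(x)}{1+x\underline m_n^0},\qquad \underline m_n^0=-\frac{c_{n2}-c_{n1}}z+c_{n1}m_n^0\in\mathbb C^+.\tag{1}$$
If $c_1c_2>0$, define $\underline m$ by (1) with parameters $(c_1,c_2,H)$. If $c_1=0$, then $\underline m=-1/z$, and if $c_2=0$, then $\underline m=0$. Set
$$g(z)=c_1\int\frac{x\,dH(x)}{1+x\underline m(z)}-z,\qquad h(z_1,z_2)=\int\frac{x^2\,dH(x)}{(1+x\underline m(z_1))(1+x\underline m(z_2))}.$$
Let $K_j(z)=\Gamma^*(I+\underline m(z)\Sigma)^{-j}\Gamma$, and let $\circ$ denote the Hadamard product. As in [17], the limits
$$s(z)=\lim\frac1p\operatorname{tr}\big(K_1(z)\circ K_2(z)\big),\qquad t(z_1,z_2)=\lim\frac1p\operatorname{tr}\big(K_2(z_1)\circ K_2(z_2)\big)$$
are assumed to exist. The mean kernel is
$$\mathcal A_n(z)=\kappa\Big(\frac{\underline m_n^0}{c_{n2}}\Big)^3\bigg[\frac{\alpha}{\gamma_n^2}\int\frac{x^2\,dH(x)}{(1+x\underline m)^3}+\frac{\Delta s(z)}{\gamma_n}\bigg],\qquad \gamma_n=1-\frac{c_{n1}}{c_{n2}}\int\frac{(x\underline m_n^0)^2\,dH(x)}{(1+x\underline m_n^0)^2}.$$
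With $g_i=g(z_i)$ and $h_{ij}=h(z_i,z_j)$, the covariance kernel is
$$\begin{aligned}\mathcal B(z_1,z_2)={}&\frac{1+\alpha}{(z_1-z_2)^2}\cdot\frac{c_1c_2(h_{12}^2-h_{11}h_{22})+g_1^2h_{22}+g_2^2h_{11}-2g_1g_2h_{12}}{(g_1^2-c_1c_2h_{11})(g_2^2-c_1c_2h_{22})}\\&+\frac{\Delta\,t(z_1,z_2)}{(g_1^2-c_1c_2h_{11})(g_2^2-c_1c_2h_{22})}.\end{aligned}$$

**Theorem 1** (Yin [17, Theorem 3]). *Assume (A) and (B). Let $f_1,\dots,f_r$ be analytic on an open set containing $[0,1]$, and put*
$$X_n(f)=\frac1\kappa\Big(\operatorname{tr}f(S_n)-p\int f\,dF_n^0\Big).$$
*Then the vector*
$$\Big(X_n(f_j)+\frac1{2\pi i}\oint_{\mathcal C}f_j(z)\mathcal A_n(z)\,dz\Big)_{j\le r}$$
*converges weakly to a centered Gaussian vector $(X_{f_j})_{j\le r}$ with*
$$\mathrm EX_{f_j}X_{f_k}=-\frac1{4\pi^2}\oint_{\mathcal C_1}\oint_{\mathcal C_2}f_j(z_1)f_k(z_2)\mathcal B(z_1,z_2)\,dz_2\,dz_1.$$
*The contours are simple, positively oriented and enclose $[0,1]$. The $f_j$ are analytic on and inside them, and $\mathcal C_1,\mathcal C_2$ are disjoint.*

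**Remark 2.** The condition $H\ne\delta_0$ of [17] is not needed. Our statement makes explicit three conventions of the proof given there.

1. In the notation of [17], $X_n(f)=\int f\,dG_n$. The further factor $p$ in display (3) of that paper is a misprint. For $f(x)=x$ and $\Gamma=I$ it would make the variance $p^2(1+\alpha+\Delta)$.
2. The contours surround all of $[0,1]$. Surrounding the limiting support would not suffice when $c_2=0$, since that support is $\{0\}$ while $\mathcal B$ has its pole at $\int x\,dH$.
3. In the real case $\Gamma$ is real. Some such convention is necessary. For real Gaussian entries, $f(x)=x$ and a complex $T=\Gamma^*\Gamma$, the variance is $(\operatorname{tr}T^2+\operatorname{tr}TT^{\top})/p$, which is not determined by $H_n$. See also [11].

## 3. Proof of the main theorem

The proof has five steps.

- **Step 1.** Construct the interpolation and bound its resolvents.
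- **Step 2.** Show that its increments are nearly martingale differences.
- **Step 3.** Expand the characteristic polynomial to second order.
- **Step 4.** Compute the conditional covariances.
- **Step 5.** Identify the kernels and apply the martingale CLT.

Fix a small $\eta\in(0,1)$ and let
$$\mathcal D=\{z:\ \Re z<-\eta\ \text{ or }\ \Re z>1+2\eta\ \text{ or }\ |\Im z|>\eta\}.$$
All estimates are for large $n$. They are uniform in the time index and in spectral parameters ranging over compact subsets of $\mathcal D$. The letter $C$ and the symbol $O(\cdot)$ refer to nonrandom constants. A prime denotes $d/dz$.

Let $Y_k=(y_1,\dots,y_k)$, and let $\mathrm E_k$ be the conditional expectation given $Y_k$. Call a sequence of $p\times p$ matrices $(A_k)$ *admissible* if $A_k$ is a function of $Y_{k-1}$ and $\|A_k\|\le C$. Write
$$q_k(A)=\frac{y_k^*Ay_k-\operatorname{tr}A}{\sqrt{pn}},\qquad \phi(x)=\min(|x|^2,|x|^3).$$
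For an admissible sequence, Lemma 11 shows that the $q_k(A_k)$ are martingale differences satisfying
$$\mathrm E_{k-1}|q_k(A_k)|^2\le \frac Cn,\qquad \sum_k\mathrm E\phi(q_k(A_k))\to0.\tag{2}$$

### 3.1. The interpolation

By Lemma 7 there is a probability measure $\underline F_n$ on $[0,1]$ such that
$$\mu(z):=\frac{\underline m_n^0(z)}{c_{n2}}=\int\frac{d\underline F_n(x)}{x-z}.$$
Put $b(z)=-z\mu(z)=\int z(z-x)^{-1}d\underline F_n(x)$, and define
$$\begin{aligned}G_k&=\Big(\tfrac1\nu\Gamma Y_kY_k^*\Gamma^*+\tfrac{n-k}\nu\,b\Sigma-z\Big)^{-1},&&0\le k\le n,\\ R_k&=\Big(\tfrac1\nu\Gamma Y_{k-1}Y_{k-1}^*\Gamma^*+\tfrac{n-k}\nu\,b\Sigma-z\Big)^{-1},&&1\le k\le n.\end{aligned}$$
Thus
$$G_k^{-1}=R_k^{-1}+\tfrac1\nu\Gamma y_ky_k^*\Gamma^*,\qquad G_{k-1}^{-1}=R_k^{-1}+\tfrac b\nu\Gamma\Gamma^*.\tag{3}$$
The endpoints are $G_n=(S_n-z)^{-1}$ and $G_0=-z^{-1}(I+\underline m_n^0\Sigma)^{-1}$. By (1), $\operatorname{tr}G_0=pm_n^0$. Taking the trace of $(c_{n2}b\Sigma-z)G_0=I$ and using (1) again gives, for nonreal $z$,
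$$\frac1b=1+\frac1\nu\operatorname{tr}\Sigma G_0=1+c_{n1}\int\frac{x\,dH_n(x)}{c_{n2}bx-z}.\tag{4}$$

Let $\Omega_k$ be the event that
$$\frac{\|Y_j\|^2}\nu+\frac{n-j}{\sqrt{n\nu}}\le1+\eta\qquad\text{for all }0\le j\le k,$$
and let $\Omega=\Omega_n$. The event $\Omega_0$ always holds.

**Lemma 3.** *We have $\mathrm P(\Omega)\to1$. For $z\in\mathcal D$, we have $\|G_k\|\le1/\eta$ on $\Omega_k$ and $\|R_k\|\le1/\eta$ on $\Omega_{k-1}$. Moreover,*
$$|1+x\underline m_n^0(z)|\ge\eta/|z|\qquad(0\le x\le1).\tag{5}$$

*Proof.* The concave function $j\mapsto(\sqrt p+\sqrt j)^2/\nu$ lies below its tangent at $j=n$, which is $1-(n-j)/\sqrt{n\nu}$. Hence Lemma 10 gives $\mathrm P(\Omega)\to1$.

Next, $|b(z)|\le c_{n2}^{-1/2}$ for $|z|>1$. Indeed, $b(\infty)=1<c_{n2}^{-1/2}$. If the bound failed, continuity would give a nonreal $z$ with $|z|>1$ and $|b(z)|=c_{n2}^{-1/2}$. At that point (4) would yield the contradiction
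$$\sqrt{c_{n2}}\ge1-\frac{c_{n1}}{|z|-\sqrt{c_{n2}}}>1-\sqrt{c_{n1}}=\sqrt{c_{n2}}.$$

On the stated events, the quadratic form at a unit vector of either matrix to be inverted equals
$$x_1+x_2b-z,\qquad\text{where } x_1,x_2\ge0\ \text{ and }\ x_1+x_2c_{n2}^{-1/2}\le1+\eta.$$
Every such number has modulus at least $\eta$:

- if $|\Im z|>\eta$, because $\Im b\cdot\Im z\le0$;
- if $\Re z<-\eta$, because $\Re b\ge0$;
- if $\Re z>1+2\eta$, because $|b|\le c_{n2}^{-1/2}$.

The two sign conditions follow from the integral formula for $b$. This proves the resolvent bounds. The choice $x_1=0$, $x_2=c_{n2}x$ gives (5). ∎

In particular, (4) and $\operatorname{tr}G_0=pm_n^0$ extend to all of $\mathcal D$, and $b$ and $1/b$ are $O(1)$. Define
$$P_k=b\,\Gamma^*G_k\Gamma\ \text{ on }\Omega_k,\qquad Q_k=b\,\Gamma^*R_k\Gamma\ \text{ on }\Omega_{k-1},$$
and let these matrices be zero otherwise. They are analytic on $\mathcal D$, and the sequences $(P_{k-1})$ and $(Q_k)$ are admissible. Put
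$$\xi_k=q_k(Q_k),\qquad d_k=\operatorname{tr}(Q_k-P_0),\qquad w_k=\frac{y_k^*Q_ky_k-\operatorname{tr}P_0}\nu=\kappa\xi_k+\frac{d_k}\nu.$$
Equation (4) says that $b=1-\operatorname{tr}P_0/\nu$. Therefore, on $\Omega$,
$$1+w_k=b\big(1+\tfrac1\nu y_k^*\Gamma^*R_k\Gamma y_k\big)=b\big(1-\tfrac1\nu y_k^*\Gamma^*G_k\Gamma y_k\big)^{-1}.\tag{6}$$
The second equality is the Sherman–Morrison formula for (3). That formula and the resolvent identity also give, on $\Omega$,
$$Q_k-P_{k-1}=\frac{Q_kP_{k-1}}\nu,\qquad D_k:=P_k-P_{k-1}=\frac1\nu\Big(Q_kP_{k-1}-\frac{Q_ky_ky_k^*Q_k}{1+w_k}\Big).\tag{7}$$
On $\Omega$ we have $\|y_k\|^2\le2\nu$. So, for admissible $(A_k)$,
$$\kappa q_k(A_k),\quad d_k/\nu,\quad w_k,\quad (1+w_k)^{-1}\quad\text{are all }O(1)\text{ on }\Omega.\tag{8}$$

From now on, pathwise identities are understood on $\Omega$. For a scalar random variable write $\|Z\|_j=(\mathrm E|Z|^jI_\Omega)^{1/j}$, and write $Z=o_1(1)$ if $\|Z\|_1\to0$. By Cauchy's formula and Minkowski's inequality, a locally uniform estimate for an analytic function, whether pathwise or in $\|\cdot\|_j$, also holds for its derivatives. For instance, $(Q_k')$ is admissible.

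### 3.2. The basic estimate

**Lemma 4.** *We have $\|d_k\|_2\le C$. For every admissible $(A_k)$ and every $\ell\le n$,*
$$\Big\|\sum_{k\le\ell}\operatorname{tr}A_kD_k\Big\|_2\le C.$$

*Proof.* Let
$$a_k=\tfrac1\nu\operatorname{tr}Q_kA_kQ_k=O(1),\qquad e_k=\kappa q_k(Q_kA_kQ_k),\qquad V_k=\min\big(1,|\kappa\xi_k|^2+|e_k|^2\big).$$
By (7) and (8),
$$\operatorname{tr}A_kD_k=\frac{a_kw_k-e_k}{1+w_k}+O\Big(\frac1\nu\Big)=(a_k\kappa\xi_k-e_k)+O\Big(V_k+\frac{1+|d_k|}\nu\Big).$$
The terms $a_k\kappa\xi_k-e_k$ are martingale differences with second moments at most $C/n$. Since $0\le V_k\le1$ and $\mathrm E_{k-1}V_k\le C/n$,
$$\mathrm E\Big(\sum_kV_k\Big)^2\le\sum_j\mathrm E\Big[V_j\Big(1+2\sum_{k>j}\mathrm E_{k-1}V_k\Big)\Big]\le C.$$
As $\nu\ge n$, it follows that
$$\Big\|\sum_{k\le\ell}\operatorname{tr}A_kD_k\Big\|_2\le C+\frac Cn\sum_{k\le\ell}\|d_k\|_2.\tag{9}$$
For $A_k=I$ and $0\le\ell<n$, the sum on the left is $\operatorname{tr}(P_\ell-P_0)=d_{\ell+1}+O(1)$. The discrete Gronwall inequality gives $\|d_k\|_2\le C$. Substituting this into (9) proves the second claim. ∎

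### 3.3. Expansion of the Stieltjes transform

Let $M_n(z)=\kappa^{-1}\big(\operatorname{tr}(S_n-z)^{-1}-pm_n^0(z)\big)=\kappa^{-1}\operatorname{tr}(G_n-G_0)$.

**Lemma 5.** *We have*
$$M_n=-\sum_k\xi_k'+\frac\kappa2\,\frac d{dz}\sum_k\Big(\mathrm E_{k-1}\xi_k^2-\frac{\operatorname{tr}Q_k^2}{pn}\Big)+o_1(1).$$

*Proof.* Take determinants in (3), use (6), and multiply over $k$:
$$\det(S_n-z)=b^{-n}\det(c_{n2}b\Sigma-z)\prod_{k=1}^n\frac{1+w_k}{\det(I+Q_k/\nu)}.\tag{10}$$
We take logarithmic derivatives. The left side gives $-\operatorname{tr}G_n$. By (4), the factor in front of the product gives
$$-\frac{nb'}b+\frac{nb'}\nu\operatorname{tr}\Sigma G_0-\operatorname{tr}G_0=-nb'-\operatorname{tr}G_0=\frac n\nu\operatorname{tr}P_0'-\operatorname{tr}G_0.$$
By (8), the $k$th factor of the product gives
$$\frac d{dz}\Big(w_k-\frac{w_k^2}2-\frac{\operatorname{tr}Q_k}\nu+\frac{\operatorname{tr}Q_k^2}{2\nu^2}\Big)+O\Big(|w_k|^2|w_k'|+\frac p{\nu^3}\Big).$$
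The linear terms combine exactly into a martingale difference, since $w_k-\operatorname{tr}(Q_k-P_0)/\nu=\kappa\xi_k$. Write $w_k=\kappa(\xi_k+\rho_k)$ with $\rho_k=d_k/\sqrt{pn}$. We obtain
$$M_n=-\sum_k\xi_k'+\frac\kappa2\frac d{dz}\sum_k\Big((\xi_k+\rho_k)^2-\frac{\operatorname{tr}Q_k^2}{pn}\Big)+O\Big(\frac1\kappa\sum_k\big(|w_k|^3+|w_k'|^3\big)+\frac\kappa\nu\Big).$$

By Lemma 4, $\sum_k(\|\rho_k\|_2^2+\|\rho_k'\|_2^2)\le C/p$. By (8) and $\kappa\le1$,
$$|w_k|^3\le C\kappa^2\big(\phi(\xi_k)+|\rho_k|^2\big).$$
The same bound holds with $w_k'$, $\xi_k'=q_k(Q_k')$ and $\rho_k'$. So the remainder is $o_1(1)$ by (2).

Finally, the Cauchy–Schwarz inequality and Lemma 11(c) give
$$\sum_k(\xi_k+\rho_k)^2=\sum_k\xi_k^2+o_1(1)=\sum_k\mathrm E_{k-1}\xi_k^2+o_1(1).$$
These functions are analytic, so the estimate may be differentiated. ∎

### 3.4. The conditional covariances

Let $\hat g,\hat h$ be the versions of $g,h$ built from $c_{n1},H_n,\underline m_n^0$. Equation (4) reads $1/\mu=\hat g$, and $P_0=\mu\,\Gamma^*(I+c_{n2}\mu\Sigma)^{-1}\Gamma$. Define
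$$u(z_1,z_2)=\frac1p\operatorname{tr}P_0(z_1)P_0(z_2)=\mu(z_1)\mu(z_2)\hat h(z_1,z_2),\qquad v(z_1,z_2)=\frac1p\operatorname{tr}\big(P_0(z_1)\circ P_0(z_2)\big).$$
Subtracting the equations $1/\mu=\hat g$ at $z_1$ and $z_2$ gives
$$\big(1-\kappa^2u(z_1,z_2)\big)\,\frac{\mu(z_1)-\mu(z_2)}{z_1-z_2}=\mu(z_1)\mu(z_2),\tag{11}$$
where the quotient is read as $\mu'(z_1)$ if $z_1=z_2$.

At $(z,\bar z)$ the quotient equals $\int|x-z|^{-2}d\underline F_n\in(0,\eta^{-2}]$. Also $|\mu|=1/|\hat g|\ge1/C$ by (5). Thus $\kappa^2u(z,\bar z)\le1-1/C$. Since $P_0(\bar z)=P_0(z)^*$, the Cauchy–Schwarz inequality yields
$$\kappa^2|u(z_1,z_2)|\le1-1/C.\tag{12}$$
We may therefore define the analytic, uniformly locally bounded function
$$L(z_1,z_2)=\int_0^1\frac{u\,d\theta}{1-\theta\kappa^2u}=-\frac1{\kappa^2}\log(1-\kappa^2u).$$

**Lemma 6.** *We have*
$$\frac1{pn}\sum_k\operatorname{tr}Q_k(z_1)Q_k(z_2)=L+o_1(1),\qquad \frac1{pn}\sum_k\operatorname{tr}\big(Q_k(z_1)\circ Q_k(z_2)\big)=v+o_1(1).$$

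*Proof.* By (7) we may replace $Q_k$ by $P_{k-1}$ in both sums. Quantities with a tilde are evaluated at $z_2$, and the others at $z_1$. Let $\langle A,B\rangle$ be either $\operatorname{tr}AB$ or $\operatorname{tr}(A\circ B)=\operatorname{tr}(\operatorname{diag}(A)B)$. Then
$$\langle P_\ell,\tilde P_\ell\rangle-\langle P_0,\tilde P_0\rangle=\sum_{k\le\ell}\langle\tilde P_{k-1},D_k\rangle+\sum_{k\le\ell}\langle P_{k-1},\tilde D_k\rangle+\sum_{k\le\ell}\langle D_k,\tilde D_k\rangle.\tag{13}$$
In both cases Lemma 4 bounds the first two sums by $C$ in $\|\cdot\|_2$.

*The Hadamard product.* By (18) below, the coordinates of $Q_ky_k$ and $y_k^*Q_k$ have bounded fourth moments. So (7) gives $\|(D_k)_{jj}\|_2\le C/\nu$, and the last sum in (13) is at most $Cpn/\nu^2\le C$ in $\|\cdot\|_1$. Dividing by $p$ and averaging over $\ell$ proves the second claim.

*The ordinary product.* Let $u_k=p^{-1}\operatorname{tr}P_k\tilde P_k=O(1)$. By (7) and (8),
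$$\operatorname{tr}D_k\tilde D_k=\frac{y_k^*Q_k\tilde Q_ky_k}{\nu(1+w_k)}\cdot\frac{y_k^*\tilde Q_kQ_ky_k}{\nu(1+\tilde w_k)}+O\Big(\frac1\nu\Big).$$
The first fraction is bounded and equals
$$c_{n1}u_{k-1}+O\big(|\kappa q_k(Q_k\tilde Q_k)|+|w_k|+1/\nu\big).$$
By (2) and Lemma 4, this error is at most $C\sqrt p/\nu$ in $\|\cdot\|_2$. The same holds for the second fraction. Since $c_{n1}^2/p=\kappa^2/n$, dividing (13) by $p$ gives
$$\Big\|u_\ell-u-\frac{\kappa^2}n\sum_{k\le\ell}u_{k-1}^2\Big\|_2\le\frac C{\sqrt p}.$$

This is Euler's scheme for the Riccati equation $dU/d\theta=\kappa^2U^2$ with $U(0)=u$. The solution $U(\theta)=u/(1-\theta\kappa^2u)$ is bounded on $[0,1]$ by (12), so $U(\ell/n)$ satisfies the same relation with error $O(1/n)$. Subtract the two relations. Since $|u_k^2-U(k/n)^2|\le C|u_k-U(k/n)|$, Gronwall's inequality gives
$$\|u_\ell-U(\ell/n)\|_2\le C(p^{-1/2}+n^{-1}).$$
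Averaging over $\ell$ proves the first claim. ∎

In the real case $Q_k$ is symmetric, and in the complex case $\alpha=0$. Hence Lemmas 6 and 11(a) give
$$\sum_k\mathrm E_{k-1}\xi_k(z_1)\xi_k(z_2)=(1+\alpha)L(z_1,z_2)+\Delta v(z_1,z_2)+o_1(1),\tag{14}$$
and Lemma 5 becomes
$$M_n(z)=-\sum_k\xi_k'(z)+\frac\kappa2\frac d{dz}\big[\alpha L(z,z)+\Delta v(z,z)\big]+o_1(1).\tag{15}$$

### 3.5. Completing the proof

**The deterministic limits.** We have $\underline m_n^0\to\underline m$ locally uniformly on $\mathcal D$. If $c_1c_2=0$, this follows from (1) and the bounds $|m_n^0|,|\mu|\le1/\eta$. If $c_1c_2>0$, take a subsequence along which $\underline F_n$ converges weakly. By (5) we may pass to the limit in (1), and the uniqueness in Lemma 7 identifies the limit.

By (5) it follows that $\hat g\to g$, $\hat h\to h$ and $\gamma_n=1-\kappa^2u(z,z)+o(1)$. In operator norm,
$$P_0=\mu K_1+o(1),\qquad P_0'=\mu'\,\Gamma^*(I+\underline m_n^0\Sigma)^{-2}\Gamma=\mu'K_2+o(1).$$
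The limits defining $s$ and $t$ are locally uniform, by equicontinuity. By (11),
$$\mu'=\frac{\mu^2}{1-\kappa^2u(z,z)}=\frac1{\hat g^2(z)-\kappa^2\hat h(z,z)}.$$
Thus (12) and the bound $|\mu'|\le\eta^{-2}$ keep $\gamma_n$ and $g^2(z)-c_1c_2h(z,z)$ away from zero.

**The mean.** By these formulas, the deterministic term of (15) is
$$\kappa\bigg[\frac{\alpha\operatorname{tr}P_0P_0'}{p\,(1-\kappa^2u(z,z))}+\frac\Delta p\operatorname{tr}(P_0\circ P_0')\bigg]=\mathcal A_n(z)+o(1).\tag{16}$$

**The covariance.** Let subscripts indicate evaluation at $z_1\ne z_2$. Equation (11) says that $(z_1-z_2)/(\mu_1-\mu_2)=\hat g_1\hat g_2-\kappa^2\hat h_{12}$. Taking its mixed logarithmic derivative,
$$\begin{aligned}\partial_1\partial_2L&=\frac1{\kappa^2}\Big[\frac{\mu_1'\mu_2'}{(\mu_1-\mu_2)^2}-\frac1{(z_1-z_2)^2}\Big]\\&=\frac{\mu_1'\mu_2'}{(z_1-z_2)^2}\cdot\frac{(\hat g_1\hat g_2-\kappa^2\hat h_{12})^2-(\hat g_1^2-\kappa^2\hat h_{11})(\hat g_2^2-\kappa^2\hat h_{22})}{\kappa^2}\\&=\frac{\mu_1'\mu_2'}{(z_1-z_2)^2}\Big[\kappa^2(\hat h_{12}^2-\hat h_{11}\hat h_{22})+\hat g_1^2\hat h_{22}+\hat g_2^2\hat h_{11}-2\hat g_1\hat g_2\hat h_{12}\Big].\end{aligned}$$
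Also $\partial_1\partial_2v=\mu_1'\mu_2'\,t(z_1,z_2)+o(1)$. Differentiating (14), we find that, locally uniformly off the diagonal,
$$\sum_k\mathrm E_{k-1}\xi_k'(z_1)\xi_k'(z_2)=\mathcal B(z_1,z_2)+o_1(1).\tag{17}$$
The derivatives of $L$ and $v$ are uniformly locally bounded on $\mathcal D^2$, so the singularity of $\mathcal B$ on the diagonal is removable.

**The Gaussian limit.** Since $\eta$ is arbitrary, Cauchy's theorem lets us take the contours to be rectangles in $\mathcal D$, close to $[0,1]$ and symmetric about the real axis. Near $[0,1]$, each test function is a complex linear combination of two analytic functions that are real on the real axis. By linearity and the Cramér–Wold device, it suffices to treat one such function $f$.

On $\Omega$ the spectrum of $S_n$ lies in $[0,1+\eta]$, so $X_n(f)=-(2\pi i)^{-1}\oint_{\mathcal C}fM_n\,dz$. Integrating (15) and using (16),
$$X_n(f)+\frac1{2\pi i}\oint_{\mathcal C}f\mathcal A_n\,dz=\sum_kq_k(W_k)+o_1(1),\qquad W_k=\frac1{2\pi i}\oint_{\mathcal C}f(z)Q_k'(z)\,dz.$$
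The matrices $W_k$ are admissible and do not depend on the choice of contour. They are Hermitian because $Q_k(\bar z)=Q_k(z)^*$. So the $q_k(W_k)$ are real martingale differences, and (2) implies Lindeberg's condition for them. By (17) and $\mathrm P(\Omega)\to1$,
$$\sum_k\mathrm E_{k-1}q_k(W_k)^2\ \xrightarrow{\ \mathrm P\ }\ -\frac1{4\pi^2}\oint_{\mathcal C_1}\oint_{\mathcal C_2}f(z_1)f(z_2)\mathcal B(z_1,z_2)\,dz_2\,dz_1.$$
Lemma 9 completes the proof of Theorem 1. ∎

## 4. Auxiliary lemmas

The first three lemmas are classical and are quoted without proof. Lemma 7 describes the M–P law of ratio $c_1/c_2$, dilated by the factor $c_2$.

**Lemma 7** ([10, 15]; see also [1, Section 1]). *Let $c_1,c_2>0$ satisfy $\sqrt{c_1}+\sqrt{c_2}=1$, and let $H$ be a probability measure on $[0,1]$. For $z\in\mathbb C^+$, the system (1) with these parameters has a unique solution $(m,\underline m)$. The functions $m$ and $\underline m/c_2$ are Stieltjes transforms of probability measures on $[0,1]$.*

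**Lemma 8** (Yin, Bai and Krishnaiah [19]; a special case of [2, Theorem 5.9]). *Fix integers $i,j\ge1$. Let $Z_N$ be an $iN\times jN$ matrix with independent centered real or complex entries. Suppose that, uniformly over the entries, the variances tend to $1$, the fourth moments are bounded, and the moduli are at most a nonrandom $o(\sqrt N)$. Then, for every $\varepsilon>0$,*
$$\mathrm P\big(\|Z_N\|>(\sqrt i+\sqrt j+\varepsilon)\sqrt N\big)\to0.$$

**Lemma 9** (martingale CLT; [7, Corollary 3.1 and the remarks after it]). *For each $n$, let $(\zeta_k)_{k\le n}$ be real square integrable martingale differences. Suppose that $\sum_k\mathrm E_{k-1}\zeta_k^2$ converges in probability to a constant $\sigma^2\ge0$, and that $\sum_k\mathrm E\zeta_k^2I(|\zeta_k|>\varepsilon)\to0$ for every $\varepsilon>0$. Then $\sum_k\zeta_k$ converges weakly to $N(0,\sigma^2)$.*

For the last two lemmas, use (A) to choose $\delta_n\to0$ so slowly that $\delta_n\ge(pn)^{-1/12}$ and, with $\tau=\delta_n(pn)^{1/4}$,
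$$\tau^{-4}\sum_{j,k}\mathrm E|y_{jk}|^4I(|y_{jk}|\ge\tau)\to0.$$

**Lemma 10.** *Assume (A) and let $\varepsilon>0$. With probability tending to one, $\|Y_k\|\le\sqrt p+\sqrt k+\varepsilon\sqrt\nu$ for all $k\le n$.*

*Proof.* Let $\hat Y$ have entries $y_{jk}I(|y_{jk}|<\tau)$. By the choice of $\tau$,
$$\mathrm P(\hat Y\ne Y_n)\to0,\qquad \|\mathrm E\hat Y\|\le C\sqrt{pn}\,\tau^{-3}\le C.$$
The entries of $\hat Y-\mathrm E\hat Y$ are bounded by $2\tau=o(\sqrt\nu)$. They have bounded fourth moments, and their variances tend to $1$ uniformly. Extend this matrix to an infinite array by independent random signs.

Fix an integer $J$ and let $N=\lceil\nu/J\rceil$. By Lemma 8, with probability tending to one, each $iN\times jN$ corner with $i,j\le J$ has norm at most $\sqrt{iN}+\sqrt{jN}+\sqrt N$. The $p\times k$ corner lies in one of these with $iN\le p+N$ and $jN\le k+N$. Its norm is therefore at most $\sqrt p+\sqrt k+3\sqrt N$. Take $J$ large. ∎

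**Lemma 11.** *Assume (A), and let $(A_k)$ and $(B_k)$ be admissible. The following hold, uniformly over sequences with a given norm bound.*

*(a) $\mathrm E_{k-1}q_k(A_k)=0$, $\mathrm E_{k-1}|q_k(A_k)|^2\le C/n$, and*
$$\mathrm E_{k-1}q_k(A_k)q_k(B_k)=\frac{\operatorname{tr}A_kB_k+\alpha\operatorname{tr}A_kB_k^{\top}+\Delta\operatorname{tr}(A_k\circ B_k)}{pn}.$$

*(b) $\sum_k\mathrm E\phi(q_k(A_k))\to0$.*

*(c) $\mathrm E\big|\sum_k\big(q_k(A_k)^2-\mathrm E_{k-1}q_k(A_k)^2\big)\big|\to0$.*

*Proof.* (a) Expand the product and use independence; see also [11, (2.6)]. The bound follows by taking $B_k=A_k^*$.

(b) For martingale differences $Z_j$, Burkholder's and Minkowski's inequalities give $(\mathrm E|\sum Z_j|^4)^{1/2}\le C\sum(\mathrm E|Z_j|^4)^{1/2}$. Apply this first to a linear form, and then to the two triangular halves of a quadratic form. For a nonrandom vector $a$ and matrix $A$ we get
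$$\mathrm E|a^*y_k|^4\le C\|a\|^4,\qquad \mathrm E\Big|\sum_{i\ne j}A_{ij}\bar y_{ik}y_{jk}\Big|^4\le C(\operatorname{tr}AA^*)^2.\tag{18}$$
Write $q_k(A_k)=\zeta_k+\chi_k$, where $\chi_k$ is the conditionally centered version of
$$(pn)^{-1/2}\sum_j(A_k)_{jj}|y_{jk}|^2I(|y_{jk}|\ge\tau).$$
The choice of $\tau$ gives $\sum_k\mathrm E|\chi_k|^2\to0$, and hence $\sum_k\mathrm E|\zeta_k|^2\le C$.

The diagonal part of $\sqrt{pn}\,\zeta_k$ is a sum of $p$ conditionally independent centered terms. They have variances at most $C$ and fourth moments at most $C\tau^4$. Together with (18), this gives
$$\sum_k\mathrm E|\zeta_k|^4\le\frac{Cn(p^2+p\tau^4)}{(pn)^2}=C\big(n^{-1}+\delta_n^4\big)\to0.$$
By the Cauchy–Schwarz inequality, $\sum_k\mathrm E|\zeta_k|^3\to0$. Now use $\phi(\zeta+\chi)\le8(|\zeta|^3+|\chi|^2)$.

(c) Split $q_k(A_k)^2$ according to whether $|q_k(A_k)|\le1$, and center each part conditionally. The sum of the small parts has second moment at most $\sum_k\mathrm E\phi(q_k(A_k))$. The sum of the large parts has first absolute moment at most twice that quantity. Apply (b). ∎

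## 5. Concluding discussion

The proof rests on the factorization (10) and on the single estimate of Lemma 4. From random matrix theory it takes only the existence of the M–P law and the classical bound on the largest eigenvalue at a fixed ratio. Both are also used in [1] and [17], and here the second is needed only in probability.

Formulas (14) and (15) also explain the form of the theorem. The mean and the covariance are derivatives of the same two functions $L$ and $v$. The mean carries the extra factor $\kappa=\sqrt{pn}/\nu$ because it comes from the quadratic term of the logarithm. It therefore vanishes in the limit when $p/n$ tends to $0$ or $\infty$, while the covariance has no such factor.

## References

1. Bai, Z. D. and Silverstein, J. W. (2004). CLT for linear spectral statistics of large-dimensional sample covariance matrices. *Ann. Probab.* **32**, 553–605.
2. Bai, Z. D. and Silverstein, J. W. (2010). *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer.
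3. Cabanal-Duvillard, T. (2001). Fluctuations de la loi empirique de grandes matrices aléatoires. *Ann. Inst. H. Poincaré Probab. Statist.* **37**, 373–402.
4. Chen, B. and Pan, G. (2015). CLT for linear spectral statistics of normalized sample covariance matrices with the dimension much larger than the sample size. *Bernoulli* **21**, 1089–1133.
5. Cheng, C. and Montanari, A. (2024). Dimension free ridge regression. *Ann. Statist.* **52**. arXiv:2210.08571.
6. Ding, X. and Wang, Z. (2023). Global and local CLTs for linear spectral statistics of general sample covariance matrices when the dimension is much larger than the sample size with applications. arXiv:2308.08646.
7. Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.
8. Hazarika, J. and Paul, D. (2026). CLT for linear spectral statistics of sample covariances of superimposition of separable covariance components. arXiv:2611.34323.
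9. Lytova, A. and Pastur, L. (2009). Central limit theorem for linear eigenvalue statistics of random matrices with independent entries. *Ann. Probab.* **37**, 1778–1840.
10. Marčenko, V. A. and Pastur, L. A. (1967). Distribution of eigenvalues for some sets of random matrices. *Math. USSR-Sb.* **1**, 457–483.
11. Najim, J. and Yao, J. (2016). Gaussian fluctuations for linear spectral statistics of large random covariance matrices. *Ann. Appl. Probab.* **26**, 1837–1887.
12. Pan, G. and Zhou, W. (2008). Central limit theorem for signal-to-interference ratio of reduced rank linear receiver. *Ann. Appl. Probab.* **18**, 1232–1270.
13. Qiu, J., Li, Z. and Yao, J. (2023). Asymptotic normality for eigenvalue statistics of a general sample covariance matrix when $p/n\to\infty$ and applications. *Ann. Statist.* **51**, 1427–1451.
14. Shcherbina, M. (2011). Central limit theorem for linear eigenvalue statistics of the Wigner and sample covariance random matrices. *J. Math. Phys. Anal. Geom.* **7**, 176–192.
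15. Silverstein, J. W. (1995). Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices. *J. Multivariate Anal.* **55**, 331–339.
16. von Soosten, P. and Warzel, S. (2019). Random characteristics for Wigner matrices. *Electron. Commun. Probab.* **24**.
17. Yin, Y. (2024). Liberating dimension and spectral norm: A universal approach to spectral properties of sample covariance matrices. arXiv:2401.01012.
18. Yin, Y. and Zhou, W. (2026). The geometry of spectral fluctuations: On near-optimal conditions for universal Gaussian CLTs, with statistical applications. arXiv:2605.11372.
19. Yin, Y. Q., Bai, Z. D. and Krishnaiah, P. R. (1988). On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. *Probab. Theory Related Fields* **78**, 509–521.
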